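# How far roll-outs can improve the online knowledge gradient policy when one alternative is known

Claude

*Autonomous unpublished manuscript*

## Abstract

The online knowledge gradient (KG) policy results from one round of policy improvement applied to the policy that stops learning. We study the policy produced by $k$ rounds, each looking $d$ periods ahead. The setting is a discounted Gaussian bandit with effective horizon $H=1/(1-\gamma)$, in which one alternative has a known value. For any fixed nondegenerate prior on the other alternatives, with at least one of them uncorrelated with the rest, the expected opportunity cost is $\Omega(H/(k^2d\log H))$ whenever $k^2d\log H=o(H)$. With a single uncertain alternative and $k^2d\le H/\log^6H$, the cost is asymptotic to an explicit constant times $H/(k^2d\log(H/kd))$. In that problem, up to logarithmic factors, $\sqrt H$ one-step rounds are necessary and sufficient for polylogarithmic cost, whereas a single look-ahead needs depth $H$.

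## 1 Introduction

We consider online learning problems in which a decision-maker repeatedly chooses an alternative, collects a Gaussian reward, and revises a Gaussian belief about the mean rewards. One alternative is a standard whose mean is already known, such as an established treatment in a clinical trial or the current equipment of a building. The danger is that a better alternative is dropped for good after a few poor observations.

Ryzhov, Powell & Frazier (2012) proposed the online KG policy for Gaussian learning problems. It makes the decision that would be best if all learning ended after the next observation. They noted that KG is a one-step roll-out, in the sense of Tesauro & Galperin (1996), of a "stop-learning" (SL) policy, and proved that it does at least as well as SL. For independent beliefs, they showed that its probability of settling on the best alternative tends to 1 as $\gamma\nearrow1$, without giving a rate. They also tested an approximate two-step look-ahead and found almost no difference from KG.

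This derivation suggests two ways to improve KG. One can look further ahead, or one can roll out KG itself, roll out the result, and so on. Both lead to the optimal value in the limit. We ask how much has been gained after a given number of rounds and a given depth.

General theory does not settle this question. Policy iteration is a form of Newton's method (Puterman & Brumelle (1979)), which is often offered as the reason why a few rounds work so well (Bertsekas (2022)). However, the general guarantee for $k$ rounds of depth $d$ is only a contraction by $\gamma^{kd}$ (Efroni et al. (2018)). This says little until $kd$ is comparable to $H$.

Several weaknesses of one-step rules are known. Frazier & Powell (2010) explain how one measurement can be nearly worthless when a batch is valuable. Edwards, Fearnhead & Glazebrook (2017) also view online KG as one policy improvement step. They show that it can take dominated actions with non-Gaussian rewards, and that it is not index consistent with Gaussian rewards. Li & Gao (2022) give finite-time bounds for offline KG. These studies do not treat repeated improvement. As a benchmark, the optimal Bayes regret grows like the squared logarithm of the horizon, under regularity conditions on the prior (Lai (1987); see Chang & Lai (1987) for discounting).

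The closest precedent for our mechanism is in numerical optimal stopping. On a grid, policy iteration can require a number of rounds proportional to the number of nodes, because the stopping boundary may advance by only one node per round (Bokanowski, Maroso & Zidani (2009), Reisinger & Witte (2012)). Kolodko & Schoenmakers (2006) study monotone improvement of stopping rules with a look-ahead window. In our problem the transitions are unbounded, so the boundary advances at a speed set by a balance between a Gaussian tail and the horizon. With several uncertain alternatives, the problem is also no longer one of stopping.

Our contributions are these. 1) For any number of alternatives, one known and at least one other uncorrelated with the rest, we prove a lower bound of order $H/(k^2d\log H)$ on the opportunity cost, valid when this quantity diverges. No fixed amount of nesting and look-ahead gains more than a logarithmic factor over SL. 2) With one uncertain alternative and $k^2d\le H/\log^6H$, we find the exact asymptotics of the cost and of the probability of settling on the wrong alternative. 3) In that problem, we deduce that the cost is polylogarithmic exactly when $k^2d$ reaches $H$ up to logarithmic factors.

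Section 2 sets out the model and Section 3 defines the policies. Section 4 gives the lower bound and Section 5 the exact asymptotics. The proofs are collected in the Appendix.

## 2 Mathematical model for learning

The alternatives are $0,1,\dots,M$. Measuring $x$ yields a reward distributed as $\mathcal N(\mu_x,\sigma_\varepsilon^2)$, with $\sigma_\varepsilon>0$ known. Rewards are independent given $\mu$. The value $\mu_0$ is known, and $(\mu_1,\dots,\mu_M)$ has a Gaussian prior with positive definite covariance. We call $x\ge1$ *isolated* if $\mu_x$ is uncorrelated with all other values. Under independent beliefs, every $x\geq 1$ is isolated.

The knowledge state $s^n$ consists of the posterior means $\mu^n_x$ and the posterior covariance after $n$ measurements. We write $\sigma_x^n$ for the posterior standard deviations. The state space consists of all means for the uncertain alternatives, paired with all covariances reachable from the prior.

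Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. A policy $\pi$ choosing $x^0,x^1,\dots$ has value and expected opportunity cost

$$V^\pi=\mathbb E^\pi\sum_{n\ge0}\gamma^n\mu_{x^n},\qquad C^\pi=\mathbb E^\pi\sum_{n\ge0}\gamma^n\Big(\max_x\mu_x-\mu_{x^n}\Big).$$

Let $B$ be the event that the best alternative is measured infinitely often. Our bounds depend on the prior through

$$\kappa=\sum_{x\text{ isolated}}p_x(\mu_0)\,P\big(\mu_y<\mu_0\text{ for all }y\notin\{0,x\}\big),$$

where $p_x$ is the prior density of $\mu_x$. This constant is positive if some alternative is isolated. Under independent beliefs, it is the density of $\max_{x\ge1}\mu_x$ at $\mu_0$.

All limits are taken as $\gamma\nearrow1$, with the prior and $\sigma_\varepsilon$ fixed. Except in the statements of the two theorems, we shift and scale the rewards so that $\mu_0=0$ and $\sigma_\varepsilon=1$.

The belief about an isolated alternative is described by its mean $m$ and precision $t$, or equivalently by $(S,t)$ with $S=tm$. An observation $Y$ of that alternative moves $(S,t)$ to $(S+Y,t+1)$. Other measurements leave $(S,t)$ unchanged.

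## 3 The iterated knowledge gradient policy

For a function $V$ of the knowledge state, define

$$(T_xV)(s^n)=\mu_x^n+\gamma\,\mathbb E\big[V(s^{n+1})\mid s^n,\ x^n=x\big],\qquad TV=\max_xT_xV.$$

The value of stopping learning is $V^{SL}(s^n)=H\max_x\mu_x^n\geq 0$. The value of perfect information is $\bar V(s^n)=H\,\mathbb E[\max_x\mu_x\mid s^n]$.

Fix a depth $d\ge1$ and put $V_0=V^{SL}$. For $j\ge1$, let $\pi_{j,d}$ be the stationary policy

$$X^{\pi_{j,d}}(s)=\arg\max_x\,\big(T_xT^{d-1}V_{j-1}\big)(s),$$

with ties going to the smallest index, and let $V_j$ be its value function. Thus $\pi_{j,d}$ takes the first action of an optimal adaptive $d$-step plan with terminal value $V_{j-1}$. All expectations are exact, so our lower bounds do not arise from simulation or discretization error.

The policy $\pi_{1,1}$ maximizes $\mu_x^n+\frac{\gamma}{1-\gamma}\nu_x^{KG,n}$, where $\nu_x^{KG,n}$ is the expected increase in the largest posterior mean from measuring $x$. This is the infinite-horizon online KG policy. The policy $\pi_{1,d}$ is the $d$-step look-ahead, and $\pi_{2,1}$ is the roll-out of KG. The usual improvement property holds.

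**Proposition 3.1.** *For every $j\ge1$,*

$$V^{SL}\le V_{j-1}\le TV_{j-1}\le\dots\le T^dV_{j-1}\le V_j\le\bar V.$$

From now on, $k$ and $d$ may depend on $\gamma$.

## 4 A lower bound for any number of alternatives

Information about an alternative helps a roll-out only if it may change what the base policy does. Suppose the base policy ignores $x$ whenever $S$ is below some level. The improved policy can then benefit from measuring $x$ only if $d$ observations might carry $S$ back over that level. Each round therefore lowers the level by a limited amount.

Let $K_0=\max\{2\sum_y\sigma_y^0,\ e\max_y(\sigma_y^0)^2\}$ and $a(t)=\sqrt{2d\log(K_0Ht)}$.

**Proposition 4.1.** *Let $x$ be isolated, with belief $(S,t)$, and let $j\ge1$. On the set of states where $S\le-j\,a(t)$, the policy $\pi_{j,d}$ does not measure $x$, and $V_j$ does not depend on $(S,t)$.*

An alternative that beats the standard by about $1/b$ has a constant chance of drifting down to $S=-b$. This turns a bound on the level into a bound on performance.

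**Proposition 4.2.** *Let $b\to\infty$ with $b^2=o(H)$. Suppose that $\pi$ never measures an isolated alternative whose belief has $S\le-b$ and $t\le H$. Then*

$$P^\pi(B^c)\ge(1-o(1))\frac{\kappa}{2b},\qquad C^\pi\ge(1-o(1))\frac{\kappa H}{4b^2}.$$

Combining the two propositions gives our first main result.

**Theorem 4.1.** *Suppose that $\mu_0$ is known, some alternative is isolated, and $k^2d\log H=o(H)$. Then*

$$P^{\pi_{k,d}}(B^c)\ge(1-o(1))\frac{\kappa\sigma_\varepsilon}{4k\sqrt{d\log H}},\qquad C^{\pi_{k,d}}\ge(1-o(1))\frac{\kappa\sigma_\varepsilon^2H}{16\,k^2d\log H}.$$

The cost of SL is of order $H$. The cost therefore remains $H^{1-o(1)}$ as long as $kd=H^{o(1)}$.

## 5 Exact asymptotics for one uncertain alternative

We now take $M=1$, so that the state is $(S,t)$ and $\kappa=p_1(\mu_0)$. Choosing the standard leaves the state unchanged, so a stationary policy that chooses it once does so forever. Let $G_j$ be the set of states in which $\pi_{j,d}$ measures alternative 1.

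**Proposition 5.1.** *We have $G_j=\{T^dV_{j-1}>0\}$ and $\{S>0\}\subseteq G_1\subseteq G_2\subseteq\cdots$. The cost $C^{\pi_{k,d}}$ is nonincreasing in both $k$ and $d$.*

We enclose $G_k$ between two regions. The outer one sharpens Proposition 4.1.

**Proposition 5.2.** *Suppose that $kd\le H/2$. For $1\le j\le k$, define*

$$z_j=1+\sqrt{2\log\frac{H}{jd}},\qquad L_0=\sqrt d,\qquad L_j=L_{j-1}+1+z_j\sqrt d.$$

*Then $G_j\subseteq\{S>-L_j\}$.*

The inner region shows that the boundary does advance at nearly this speed. We use a slightly tilted line, which enters $\{S>0\}$ for large $t$. This confines the induction to a bounded range of precisions.

**Proposition 5.3.** *There is an absolute constant $K$ with the following property. Let $k'\le k$ and $d'\le d$ be positive integers, let $y,z\ge1$ and $0<\eta\le1$, and put $g=k'z\sqrt{d'}$. If*

$$H\eta^2e^{-y^2/2}\ \ge\ Ky^3\max\big\{g^2,\ k'd'e^{(z+3)^2/2}\big\},\tag{1}$$

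*then $G_k$ contains every state with $t\ge g^2/y^2$ and $S>\eta t/g-g$.*

At the precisions where most mistakes occur, the two regions agree to first order. This gives our second main result.

**Theorem 5.1.** *Suppose that $\mu_0$ is known, $M=1$, and $k^2d\le H/\log^6H$. Then*

$$P^{\pi_{k,d}}(B^c)\sim\frac{\kappa\sigma_\varepsilon}{2k\sqrt{2d\log\frac H{kd}}},\qquad C^{\pi_{k,d}}\sim\frac{\kappa\sigma_\varepsilon^2H}{8\,k^2d\log\frac H{kd}}.$$

**Corollary 5.1.** *Let $M=1$. If $k^2d\ge H/\log^6H$, then $C^{\pi_{k,d}}=O(\log^6H)$. Consequently, $C^{\pi_{k,d}}$ is bounded by a power of $\log H$ if and only if $H/(k^2d)$ is.*

For example, a two-step look-ahead asymptotically halves the cost of KG, while a roll-out of KG divides it by four. More generally, $k$ nested one-step roll-outs are worth a look-ahead of depth about $k^2$. The contraction bound needs about $H$ one-step rounds to guarantee substantial progress, but about $\sqrt H$ rounds already bring the cost down to a polylogarithm.

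**Remark 5.1.** Both theorems remain true if $V_0$ is the value of pure exploitation, with ties going to the smallest index. That value satisfies $V^{SL}\le V_0\le TV_0\le\bar V$, and it does not depend on the belief about an isolated alternative with $S\le0$. For $M=1$ it satisfies (3) below, by the last step in the proof of Proposition 5.2. No other property of $V_0$ is used.

## 6 Conclusion

When uncertain alternatives compete with a known standard, refining the derivation of KG removes its lack of exploration only slowly. Each round can move the level at which an isolated alternative is abandoned by about $\sqrt{d\log H}$ noise standard deviations, and the cost is at least of order $H$ divided by the square of that level. With one uncertain alternative, we have determined the resulting trade-off up to a factor $1+o(1)$ for $k^2d\le H/\log^6H$.

We have not proved a matching upper bound for $M\ge2$. Our lower bound also relies on the known alternative, whose measurement leaves every belief unchanged. The rate of improvement when all alternatives are uncertain remains open.

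## 7 Appendix: Proofs

When an isolated alternative is fixed, $\theta$ denotes its true value. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $f(w)=w\Phi(w)+\phi(w)=\mathbb E(w+Z)^+$ for a standard Gaussian $Z$. The letter $c$ denotes positive absolute constants. We use four standard facts.

**(F1)** From a belief with mean $m$ and precision $t$, the posterior means after $n=0,1,\dots$ further measurements can be represented as $m+W(1/t-1/(t+n))$, where $W$ is a standard Brownian motion. This time change is classical; see Chernoff & Ray (1965).

**(F2)** Given $\theta$, the successive values of $S$ form a random walk with $\mathcal N(\theta,1)$ steps. A walk with $\mathcal N(v,1)$ steps, $v>0$, ever falls $h$ or more below its starting point with probability at most $e^{-2vh}$.

**(F3)** If $X\sim\mathcal N(v,\sigma^2)$ and $v,r\ge0$, then $\mathbb E[X-r\mid X\ge r]\le v+\sigma$. This holds because the Gaussian mean residual life is decreasing.

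**(F4)** For $w\ge0$, we have $2\Phi(-w)\le e^{-w^2/2}$ and $f(-w)\le\phi(w)$. For $w\ge1$, we have $\Phi(-w)\ge c\phi(w)/w$ and $f(-w)\ge c\phi(w)/w^2$.

### 7.1 Proof of Proposition 3.1

The operator $T$ is monotone. Jensen's inequality gives $TV^{SL}\ge V^{SL}$, and the tower property gives $T\bar V\le\bar V$.

Suppose that $V^{SL}\le V_{j-1}\le TV_{j-1}$ and $V_{j-1}\le\bar V$, as is true for $j=1$. Then $T^iV_{j-1}$ increases in $i$ and is at most $\bar V$. Put $U=T^{d-1}V_{j-1}$, and let $T_\pi$ be the one-step operator of $\pi=\pi_{j,d}$. Since $T_\pi U=TU\ge U$, the sequence $T_\pi^nU$ increases. Its limit is $V_j$, because $0\le\gamma^n\mathbb E\,U(s^n)\le\gamma^n\bar V(s^0)\to0$. Hence $V_j\ge TU$.

Finally, $V_j\le\bar V$ and $V_j=T_\pi V_j\le TV_j$, which completes the induction. □

### 7.2 Proof of Proposition 4.1

Write a state as $s=(m,t,r)$, where $r$ is the belief about the alternatives other than $x$. Let $D_j=\{m\le-j\,a(t)/t\}$. Since $K_0Ht\ge e$, we have $a(t)>1$, and $a(t)/t$ decreases in $t$.

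We use induction on $j$, with the hypothesis that $V_{j-1}(s)=U_0(r)$ on $D_{j-1}$ for some function $U_0$. This holds for $j=1$, because $\mu_0=0$ and $m\le0$ on $D_0$.

Define $U_i=\max_{y\ne x}T_yU_{i-1}$. By Proposition 3.1 and Jensen's inequality, $U_i(r)$ is at least $H$ times the largest posterior mean among the alternatives other than $x$. Taking $y=0$ also shows that $U_i\ge\gamma U_{i-1}$. We claim that

$$\big(T_xT^{i-1}V_{j-1}\big)(s)<U_i(r)\qquad\text{for }s\in D_j,\ 1\le i\le d.\tag{2}$$

Follow an optimal $i$-step plan among those that begin by measuring $x$, and write its states as $s^n=(m_n,t_n,r_n)$. Let $\rho$ be the first $n\le i$ with $s^n\notin D_{j-1}$, or $\infty$ if there is none. Put $\tau=\min(\rho,i)\ge1$. The left side of (2) equals

$$\mathbb E\Big[\sum_{n<\tau}\gamma^n\mu^n_{x^n}+\gamma^\tau\big(T^{i-\tau}V_{j-1}\big)(s^\tau)\Big].$$

Replace the terminal value by $U_{i-\tau}(r_\tau)$. On $\{\rho=\infty\}$ this changes nothing. On $\{\rho\le i\}$ it lowers the terminal value by at most

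$$\bar V(s^\rho)-H\max_{y\ne x}\mu_y^\rho\le H\Big(m_\rho^++\sum_y\sigma_y^0\Big).$$

The process $\sum_{l<n}\gamma^l\mu^l_{x^l}+\gamma^nU_{i-n}(r_n)$ is a supermartingale up to time $\tau$. For a measurement of $y\ne x$, this follows from the definition of $U_{i-n}$. A measurement of $x$ leaves $r_n$ unchanged, and

$$m_n+\gamma U_{i-n-1}(r_n)\le m_n+U_{i-n}(r_n),$$

where $m_n\le0$ for $n<\tau$. In particular, the first step loses at least $|m|$. Therefore

$$\big(T_xT^{i-1}V_{j-1}\big)(s)\le U_i(r)-|m|+H\,\mathbb E\Big[m_\rho^++\sum_y\sigma_y^0;\ \rho\le i\Big].$$

Since $a(t)/t$ decreases, leaving $D_{j-1}$ requires $m_\rho-m>a(t)/t$. Let $v=\min(d/t^2,1/t)$ and $w=a(t)/(t\sqrt v)\ge a(t)/\sqrt d$. By (F1), $\max_{n\le i}(m_n-m)$ is at most $\max_{u\le v}W(u)$, which has the law of $\sqrt v|Z|$. Using $m\le-a(t)/t$ and (F4), we get

$$P(\rho\le i)\le e^{-w^2/2},\qquad \mathbb E[m_\rho^+;\rho\le i]\le2\sqrt v\,f(-w)\le\sigma_x^0e^{-w^2/2}.$$

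As $e^{-w^2/2}\le1/(K_0Ht)$, the expectation term, including its factor $H$, is at most $1/t<a(t)/t\le|m|$. This proves (2).

Measuring $y\ne x$ keeps the state in $D_j\subseteq D_{j-1}$. Induction on $i$, using (2), now gives $T^iV_{j-1}=U_i$ on $D_j$ for all $i\le d$. On $D_j$, the policy $\pi_{j,d}$ therefore chooses the smallest maximizer of $T_yU_{d-1}(r)$ over $y\ne x$. This choice depends only on $r$, and the state never leaves $D_j$. Hence $V_j$ depends only on $r$ there. □

### 7.3 Proof of Proposition 4.2

Generate the sequence of observations for each alternative in advance. Fix $\ell>0$ and let $n=\lfloor\ell b^2\rfloor=o(H)$. For isolated $x$, let $E_x$ be the event that

- $\mu_x>0$ and all other uncertain values are negative, and
- the walk $S$ for $x$ reaches $(-\infty,-b]$ within $n$ observations.

These events are disjoint. For large $H$, the precision after $n$ observations is at most $H$. Thus, on $E_x$, the unique best alternative $x$ is measured at most $n$ times. Every other choice loses at least $\mu_x$. Hence $B$ fails, and the realized cost is at least $(H-n)\mu_x$.

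Condition on $\mu_x=w/b$. By Donsker's theorem, the probability that the walk reaches $-b$ in time tends to

$$q_\ell(w)=P\Big(\min_{u\le\ell}\,(W(u)+wu)\le-1\Big).$$

The value of $x$ and its observations are independent of the other values. Fatou's lemma therefore gives

$$\liminf\,b\,P^\pi(B^c)\ge\kappa\int_0^\infty q_\ell(w)\,dw,\qquad\liminf\frac{b^2C^\pi}H\ge\kappa\int_0^\infty w\,q_\ell(w)\,dw.$$

As $\ell\to\infty$, $q_\ell(w)$ increases to $e^{-2w}$, and the integrals tend to $1/2$ and $1/4$. □

### 7.4 Proof of Theorem 4.1

By Proposition 4.1, the policy $\pi_{k,d}$ satisfies the hypothesis of Proposition 4.2 with $b=k\,a(H)\sim2k\sqrt{d\log H}$. Undoing the normalization replaces $\kappa$ by $\kappa\sigma_\varepsilon$ and multiplies costs by $\sigma_\varepsilon$. □

### 7.5 Proof of Proposition 5.1

Let $U=T^{d-1}V_{j-1}$, so that $TU\ge U\ge0$ and $T_0U=\gamma U$. If the standard is chosen, then $\gamma U=TU\ge U$, which forces $TU=0$. Conversely, if $TU=0$, then $T_0U=0$, and the tie-breaking rule selects the standard. This identifies $G_j$. The inclusions and the monotonicity in $k$ follow from Proposition 3.1.

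Let primes refer to a depth $d'\le d$, and suppose that $V'_{j-1}\le V_{j-1}$. Then $T^{d'}V'_{j-1}\le T^dV_{j-1}$, so $G_j'\subseteq G_j$. The two policies agree until the state leaves $G'_j$. From then on, one earns $0$ and the other earns $V_j\ge0$. Hence $V'_j\le V_j$, and induction gives the monotonicity in $d$. □

### 7.6 Proof of Proposition 5.2

We prove the inclusion by induction, together with the bound

$$V_j(S,t)\le H\,(S+L_j+1)^+/t.\tag{3}$$

This bound is clear for $j=0$. Assume it for $j-1$, and write $L=L_{j-1}\ge j\sqrt d$ and $z=z_j\ge2$. The definition of $z_j$ gives $e^{z^2/2}=\frac H{jd}e^{z-1/2}$. Since $e^{z-1/2}-1\ge z$, we have

$$e^{z^2/2}-1\ge\frac{zH}{jd}.\tag{4}$$

*The inclusion.* Start any $d$-step plan from $(S,t)$ with $S\le-L_j$. Let $m_n$ be the posterior mean after $n$ steps, and let $R\le d$ be the number of measurements of alternative 1. Then $X_n=tm_n+L+1$ is a martingale with $X_0\le-z\sqrt d$.

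By (3), the terminal value is at most $HX_d^+/t$. Measuring alternative 1 at step $n$ earns $m_n\le(X_n^+-L)/t$, and choosing the standard earns $0\le X_n^+/t$. Also, $\mathbb EX_n^+\le\mathbb EX_d^+$ and $\gamma^d\ge1/2$. The value of the plan is therefore at most

$$\frac1t\Big(H\,\mathbb EX_d^+-\frac L2\,\mathbb ER\Big).\tag{5}$$

By (F1) and Brownian scaling, $X_d=X_0+W(\omega)$, where $\omega=t^2(1/t-1/(t+R))\le R$ is a stopping time. Put $\lambda=z/\sqrt d$ and

$$\xi_u=\lambda\big(X_0+W(u)\big)+\frac{\lambda^2(d-u)}2+\frac{z^2}2,\qquad\psi(\xi)=(e^\xi-1-\xi)\,1_{\{\xi>0\}}.$$

Then $\xi_0\le0$. The function $\psi$ has a locally Lipschitz derivative, so Itô's formula applies. The drift of $\psi(\xi_u)$ is $\frac{\lambda^2}2(\psi''-\psi')\le\frac{\lambda^2}2$, whence $\mathbb E\psi(\xi_\omega)\le\lambda^2\mathbb ER/2$.

On the other hand, $\xi_\omega\ge\lambda X_d+z^2/2$. Since $\psi$ is nonnegative, nondecreasing and convex, $\psi(\xi_\omega)\ge(e^{z^2/2}-1)\lambda X_d^+$. Combining these bounds with (4) gives

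$$H\,\mathbb EX_d^+\le\frac{j\sqrt d}2\,\mathbb ER\le\frac L2\,\mathbb ER.$$

So (5) is nonpositive for every plan, and $(S,t)\notin G_j$ by Proposition 5.1.

*The bound (3).* Outside $G_j$, we have $V_j=0$. Start instead from $(S,t)\in G_j$, and let $\tau$ be the exit time from $G_j$. For $n<\tau$, we have $m_n>-L_j/(t+n)\ge-L_j/t$. The increments of $m_n$ are centered Gaussian with standard deviation at most $1/t$. A step that crosses $-L_j/t$ ends the measurements, so there is at most one such step. Thus (F3) gives $\mathbb E[(-L_j/t-m_\tau)^+;\tau<\infty]\le1/t$. By optional stopping,

$$\mathbb E[m_n;\tau>n]=m_0-\mathbb E[m_\tau;\tau\le n]\le(S+L_j+1)/t.$$

Multiplying by $\gamma^n$ and summing proves (3). □

### 7.7 Proof of Proposition 5.3

Put $h=\sqrt{d'}$ and $\delta=\eta/g$, so that $g=k'zh$ and $\delta h\le1$. Define

$$A_j=\{(S,t):\ t\ge g^2/y^2,\ S-\delta t>-jzh\}.$$

We show by induction that $A_j\subseteq G_j$ for $1\le j\le k'$. This suffices, because $G_{k'}\subseteq G_k$.

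Fix $(S,t)\in A_j$. By Proposition 5.1 we may assume $S\le0$. Then $|S|+\delta t<jzh\le g$, and in particular $|S|/\sqrt t\le y$. Let $J$ be the value of measuring alternative 1 for $d'$ steps and then receiving $V_{j-1}$. Since $T^dV_{j-1}\ge T^{d'}V_{j-1}\ge J$, it is enough to prove that $J>0$.

*The case $j=1$.* The change in the posterior mean has standard deviation $\tilde\sigma=\sqrt{d'/(t(t+d'))}$. Put $\zeta=|S|/(t\tilde\sigma)$ and $\bar\zeta=\sqrt{y^2+z^2}$. Then $\zeta^2=S^2/t+S^2/d'\le\bar\zeta^2$. For $K\ge2$, condition (1) implies $d'\le H/2$, so $\gamma^{d'}\ge1/2$. By (F4),

$$J\ge\tilde\sigma\Big(\frac H2f(-\zeta)-d'\zeta\Big)\ge\tilde\sigma\Big(\frac{cHe^{-\bar\zeta^2/2}}{\bar\zeta^2}-d'\bar\zeta\Big).$$

Condition (1) also gives $He^{-\bar\zeta^2/2}\ge Kd'y^3e^{3z}\ge Kd'\bar\zeta^3/8$, because $\bar\zeta\le2yz$. Hence $J>0$ if $K$ is large.

*The case $j\ge2$.* Let $E$ be the event that $S-\delta t$ rises by at least $(z+1)h$ over the $d'$ measurements. On $E$, the new state has $S-\delta t>-(j-1)zh+h$. Let $\rho$ be the number of further measurements until $S-\delta t$ has fallen by at least $h$ from this new value.

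On $E$, the state remains in $A_{j-1}\subseteq G_{j-1}$ before time $\rho$, so $\pi_{j-1,d}$ makes all of these measurements. Since $V_{j-1}\ge0$ everywhere,

$$J\ge\mathbb E\Big[\theta\Big(\sum_{n<d'}\gamma^n+1_E\,\gamma^{d'}\sum_{n<\rho}\gamma^n\Big)\Big].$$

Put $q=\Phi(-z-1)$, which is the probability of $E$ when $\theta=\delta$. Given $\theta$, the event $E$ is independent of $\rho$. We bound the conditional expectation in three cases.

- If $\theta\ge2\delta$, then $P(E\mid\theta)\ge q$. By (F2), $P(\rho=\infty\mid\theta)\ge1-e^{-2\delta h}\ge\delta h/2$. The conditional expectation is at least $Hq\delta^2h$.
- If $0\le\theta<2\delta$, it is nonnegative.
- If $\theta<0$, then $P(E\mid\theta)\le q$. Wald's identity and (F3) give $(\delta-\theta)\mathbb E[\rho\mid\theta]\le h+1+(\delta-\theta)$, so $|\theta|\,\mathbb E[\rho\mid\theta]\le2h+|\theta|$. The conditional expectation is at least $-2qh-2d'|\theta|$.

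It follows that

$$J\ge qh\big(H\delta^2P(\theta\ge2\delta)-2\big)-2d'\,\mathbb E\theta^-.\tag{6}$$

We have $g^2/y^2\le t\le g/\delta$, and the function $g/\sqrt t+\delta\sqrt t$ decreases on this interval. Therefore

$$\frac{|S|+2\delta t}{\sqrt t}\le\frac g{\sqrt t}+\delta\sqrt t\le y+\frac1y,$$

and $P(\theta\ge2\delta)\ge\Phi(-y-1/y)\ge ce^{-y^2/2}/y$. For large $K$, the two parts of (1) now give

$$H\delta^2P(\theta\ge2\delta)-2\ \ge\ \frac{cK}2\cdot\frac{y^2k'd'e^{(z+3)^2/2}}{g^2}.$$

Since $q\ge\phi(z+2)\ge ze^{-(z+3)^2/2}$ and $k'zh=g$, the first term of (6) is at least $cKy^2d'/(2g)$. Also, $\mathbb E\theta^-\le(y+1)/\sqrt t\le2y^2/g$, so the subtracted term is at most $4y^2d'/g$. Hence $J>0$ if $K$ is large. □

### 7.8 Proof of Theorem 5.1

Put $\Lambda=\log(H/(kd))$ and $b=k\sqrt{2d\Lambda}$. The hypothesis gives $\Lambda\to\infty$ and $b^2\le2H/\log^5H$. In normalized units, we must show that $P(B^c)\sim\kappa/(2b)$ and $C^{\pi_{k,d}}\sim\kappa H/(4b^2)$.

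Since $\sum_{j\le k}\sqrt{\log(k/j)}=O(k)$, we have $L_k=b+O(k\sqrt d)\sim b$. Propositions 5.2 and 4.2 therefore give both lower bounds.

For the upper bounds, let $(S_n,t_n)$ be the belief after $n$ measurements of alternative 1, and let $\tau$ be the exit time from $G_k$. For $r=0,1$, put

$$I_r=\mathbb E[\theta^r;\ \theta>0,\ \tau<\infty].$$

When $\theta<0$, Proposition 5.2 shows that $\tau<\infty$ almost surely. Hence

$$P(B^c)=I_0,\qquad C^{\pi_{k,d}}\le HI_1+\sum_{n\ge0}\gamma^n\,\mathbb E[\theta^-;\tau>n].\tag{7}$$

**Step 1: the cost of exploring.** In any state of $G_k$ we have $T_1\bar V>0$, which implies $S/\sqrt t+Hf(S/\sqrt t)>0$. For large $H$, (F4) then forces $S/\sqrt t>-Y$, where $Y=\sqrt{2\log H}$.

For $n\ge1$, the densities of $S_n/t_n$ are uniformly bounded, and $\mathbb E[\theta^-\mid S_n]=f(-S_n/\sqrt{t_n})/\sqrt{t_n}$. Thus

$$\mathbb E[\theta^-;\tau>n]=O\Big(\frac1{t_n}\int_{-Y}^\infty f(-w)\,dw\Big)=O\Big(\frac{\log H}{t_n}\Big).$$

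The sum in (7) is therefore $O(\log^2H)=o(H/b^2)$. It remains to show that

$$\limsup\,b^{r+1}I_r\le\kappa/2^{r+1}.\tag{8}$$

Fix a large integer $i_0$ and let $\epsilon=2^{-i_0}$. We split $I_r$ according to whether $t_\tau\ge\epsilon b^2$.

**Step 2: late stopping.** Apply Proposition 5.3 with

$$k'=k,\quad d'=d,\quad z=(1-\epsilon)\sqrt{2\Lambda},\quad y=\epsilon^{-1/2},\quad\eta=\epsilon.$$

Then $g=(1-\epsilon)b$ and $g^2/y^2\le\epsilon b^2$. Condition (1) holds for large $H$, because $g^2=o(H)$ and $kde^{(z+3)^2/2}=He^{(z+3)^2/2-\Lambda}=o(H)$.

Stopping with $t_\tau\ge\epsilon b^2$ therefore requires the walk $S_n-\epsilon t_n/g$ to reach $-g$. Given $\theta=w/g$ with $w>\epsilon$, (F2) bounds the probability of this by $\exp(-2(w-\epsilon)(1+o(1)))$, where the $o(1)$ does not depend on $w$. The prior density is bounded and continuous, so dominated convergence yields

$$\limsup\,b^{r+1}\,\mathbb E[\theta^r;\theta>0,\ \epsilon b^2\le t_\tau<\infty]\le\frac{\kappa}{(1-\epsilon)^{r+1}}\int_0^\infty w^r\min\{1,e^{-2(w-\epsilon)}\}\,dw.\tag{9}$$

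**Step 3: the boundary at small precisions.** For $i>i_0$, let $N_i=2^{-i}b^2$, and define $y_i>0$ by $e^{y_i^2/2}=2^ii^2$. The intervals $[N_i,2N_i)$ cover all precisions below $\epsilon b^2$. Only those with $2N_i>t_0$ matter, and for these $i=O(\log H)$.

Put $u_i=y_i-1/y_i$. We claim that, for large $H$ and all such $i$,

$$t\in[N_i,2N_i)\ \text{ and }\ S>-u_i\sqrt t\quad\Longrightarrow\quad(S,t)\in G_k.\tag{10}$$

This is the conclusion of Proposition 5.3 with $\eta=1$, $y=y_i$ and $g=y_i\sqrt t$. We must choose $k',d',z$ and verify (1). If $i_0$ is large, then $1\le g\le b/2$. Moreover, uniformly in $i$ and $t$,

$$y_i^3g^2e^{y_i^2/2}\le2y_i^5i^2b^2=O(b^2\log^{9/2}H)=o(H).\tag{11}$$

If $g<k\sqrt d$, take $d'=\min(d,\lfloor g^2\rfloor)$, $k'=\lfloor g/\sqrt{d'}\rfloor$ and $z=g/(k'\sqrt{d'})$. Then $1\le k'\le k$, $1\le z<2$ and $k'd'\le g^2$. So (11) implies (1).

If $g\ge k\sqrt d$, take $k'=k$, $d'=d$ and $z=\sqrt{2\Lambda}\,g/b\geq 1$. Since $g^2\le2^{1-i}y_i^2b^2$, the inequality $z\ge1$ gives $2^i/y_i^2\le4\Lambda$. Hence $y_i^3e^{y_i^2/2}=O(\Lambda^2)$. Since $g\le b/2$, we also have $(z+3)^2/2\le\Lambda/4+O(\sqrt\Lambda)$. Therefore

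$$y_i^3e^{y_i^2/2}\,kd\,e^{(z+3)^2/2}=o(kd\,e^\Lambda)=o(H).$$

Together with (11), this gives (1) and proves (10).

**Step 4: early stopping.** Let $F_i=\{\tau<\infty,\ t_\tau\in[N_i,2N_i)\}$. By (10), $S_\tau\le-u_i\sqrt{t_\tau}$ on $F_i$. Let $P_0$ be the law of the observations when $\theta=0$.

We bound $P_0(F_i)$ by the mixture method of Robbins & Siegmund (1970). The average of $\exp(-\lambda S_n-\lambda^2t_n/2)$ over $\lambda\in[0,2u_i/\sqrt{N_i}]$ is a positive $P_0$-martingale, with initial value at most $\exp(S_0^2/(2t_0))$.

On $F_i$, the integrand at time $\tau$ is at least $e^{(u_i^2-1)/2}$ whenever $\lambda\sqrt{t_\tau}\in[u_i,u_i+1]$. These values of $\lambda$ fill at least a fraction $1/(2\sqrt2\,u_i)$ of the interval. Since $u_i^2\ge y_i^2-2$, the maximal inequality gives

$$P_0(F_i)=O\big(u_i2^{-i}i^{-2}\big),$$

with a constant that depends only on the prior.

The prior density is $\kappa\exp(\theta S_0-\theta^2t_0/2)$. Changing measure, we obtain

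$$\mathbb E[\theta^r;\theta>0,F_i]=\kappa\,\mathbb E_0\Big[\int_0^\infty\theta^re^{\theta S_\tau-\theta^2t_\tau/2}\,d\theta;\ F_i\Big]\le\frac{\kappa\,P_0(F_i)}{(u_i\sqrt{N_i})^{r+1}}=O\big(b^{-r-1}i^{-2}\big).$$

Summing over $i>i_0$ shows that early stopping contributes $O(1/i_0)$ to $b^{r+1}I_r$. Adding (9) and letting $i_0\to\infty$ proves (8). The theorem follows from (7), after undoing the normalization. □

### 7.9 Proof of Corollary 5.1

Let $Q=H/\log^6H$, and suppose that $k^2d\ge Q$. Put $d'=\min(d,\lfloor Q\rfloor)$ and $k'=\lfloor\sqrt{Q/d'}\rfloor$. For large $H$, we have $1\le k'\le k$ and $Q/4\le k'^2d'\le Q$. Proposition 5.1 and Theorem 5.1 give

$$C^{\pi_{k,d}}\le C^{\pi_{k',d'}}=O(\log^6H).$$

When $k^2d\le Q$, Theorem 5.1 shows that $C^{\pi_{k,d}}$ and $H/(k^2d)$ agree to within a factor $O(\log H)$. The equivalence follows. □
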